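# A stretched-exponential lower bound for the mini-batch Barzilai–Borwein method on the elastic net

Claude

*Autonomous unpublished manuscript*

**Keywords:** Stochastic optimization; Mini batches; Barzilai–Borwein method; Elastic net; Lower bounds

## Abstract

The mS2GD-BB method chooses the step size of mini-batch semi-stochastic gradient descent (mS2GD) by a Barzilai–Borwein (BB) quotient formed from subgradients. Its published complexity bound does not depend on the dimension $d$. We prove that no bound polynomial in the length of the input can hold, even for elastic-net logistic regression or least squares with condition number at most one. Fix the mini-batch size, the maximum epoch length $m\ge3$, a rational initial step size in $(0,1]$, and the value used for the subgradient of $|\cdot|$ at zero. We construct data and a starting point, of length polynomial in $d$, on which the optimality gap stays above a constant fraction of its initial value for $\exp(d^{1/4-o(1)})$ epochs with high probability. The minimizer has one nonzero coordinate and satisfies strict complementarity. The slowdown is sustained by the sampling noise, which keeps changing the support of the iterates.

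## 1. Introduction

Many learning problems minimize an average of $n$ losses plus a regularizer that promotes sparsity. Variance-reduced methods such as SVRG [1], Prox-SVRG [2] and mS2GD [3] solve strongly convex problems of this kind to relative accuracy $\epsilon$ with $O((n+\kappa)\log(1/\epsilon))$ component gradients, where $\kappa$ is the condition number. They require the user to supply a step size.

Tan et al. [5] computed the step size of SVRG from the BB formula [4] for smooth objectives. Yang et al. [6] carried this idea to mini-batches and nonsmooth objectives by putting subgradients into the formula. They stated that the resulting method, mS2GD-BB, keeps the complexity above, and they tested it on elastic-net logistic regression.

A subgradient of the $\ell_1$ norm jumps when a coordinate enters or leaves the support, and a jump can make the BB step very small. However, one epoch without a sign change restores the step. One might therefore hope to lose only a few epochs per coordinate. Is the complexity at least polynomial in the dimension?

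Earlier work does not answer this question. Li et al. [7] studied BB steps together with averaging for smooth finite sums. Yu et al. [8] used a diagonal BB step in a proximal recursive gradient method. For the deterministic smooth method, Burdakov et al. [9] gave a strongly convex example without convergence, Li et al. [10] ruled out superlinear convergence on open sets of quadratics, and Yang and Yuan [11] found the sharp asymptotic rate on quadratics. Two other results are closer to our construction. Poon et al. [12] showed that sampling noise can prevent proximal stochastic gradient descent from identifying the support, whereas Prox-SVRG with a suitable constant step identifies it in finite time at a nondegenerate minimizer. Mairal and Yu [13] showed, in the spirit of Klee and Minty [14], that the Lasso regularization path can have exponentially many segments.

In this paper, we answer the question in the negative. For fixed parameters with $m\ge3$ and $\eta_0\le1$, and a fixed subgradient convention such as $\operatorname{sign}(0)=0$, mS2GD-BB can need $\exp(d^{1/4-o(1)})$ epochs to reach a constant relative accuracy. This happens on the model used in the experiments of [6], with $\kappa\le1$ and input length polynomial in $d$. Thus Theorem 1 of [6] is false, and inserting a polynomial factor into its complexity bound cannot repair it. We know of no earlier lower bound of this kind for a variance-reduced method with BB steps.

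Section 2 recalls the method. Section 3 states the result and its consequences. Section 4 constructs the instances, and Section 5 concludes. The proofs are in Appendix A.

## 2. Algorithm

### 2.1. Problem statement

We consider

$$\min_{w\in\mathbb R^d}P(w)=F(w)+R(w),\qquad F(w)=\frac1n\sum_{i=1}^nf_i(w),\qquad R(w)=\frac{\lambda_2}2\|w\|^2+\lambda_1\|w\|_1, \tag{1}$$

where $f_i(w)=\ell(a_i^Tw)$ and the labels are absorbed into the vectors $a_i$. The loss is either $\ell(z)=\ln(1+e^{-z})$ or $\ell(z)=(z-2)^2/8$. Both satisfy

$$0\le\ell''\le\tfrac14,\qquad \ell'(z)=-\tfrac12+\tfrac z4+O(|z|^3). \tag{2}$$

We write $w_*$ for the minimizer and $\|\cdot\|$ for the Euclidean norm.

### 2.2. mS2GD

Epoch $s$ starts from $w_0=\widetilde w_s$ and draws $t_s$ uniformly from $\{1,\dots,m\}$. For $t=0,\dots,t_s-1$, it draws a uniformly random set $I_t$ of $b$ indices and computes

$$G_t=\nabla F(\widetilde w_s)+\frac1b\sum_{i\in I_t}\big(\nabla f_i(w_t)-\nabla f_i(\widetilde w_s)\big),\qquad w_{t+1}=\operatorname{prox}_{\eta_sR}(w_t-\eta_sG_t).$$

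It ends with $\widetilde w_{s+1}=w_{t_s}$. All epoch lengths and mini-batches are independent. The proximal map soft-thresholds at $\eta_s\lambda_1$ and then divides by $1+\eta_s\lambda_2$. In mS2GD, the step size is constant.

### 2.3. mS2GD with BB step size

In mS2GD-BB, $\eta_0$ is given and

$$\eta_{s+1}=\frac bm\,\frac{\|\Delta_s\|^2}{\Delta_s^T(g'_{s+1}-g'_s)},\qquad \Delta_s=\widetilde w_{s+1}-\widetilde w_s,\qquad g'_s\in\partial P(\widetilde w_s). \tag{3}$$

The choice of subgradient is left open in [6]. We take

$$g'_s=\nabla F(\widetilde w_s)+\lambda_2\widetilde w_s+\lambda_1\operatorname{sign}(\widetilde w_s),$$

where $\operatorname{sign}(0)$ is a fixed number $\zeta\in[-1,1]$. The usual choice is $\zeta=0$.

## 3. Analysis

### 3.1. Assumptions

**Assumption 1.** The data satisfy $\|a_i\|\le2$ for all $i$, and $\lambda_2=1$.

Each $f_i$ is then convex with $L$-Lipschitz gradient, and $P$ is $\mu$-strongly convex, with $L=\mu=1$. These are the assumptions of [6], with $\kappa=L/\mu=1$.

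**Assumption 2.** The integers $m\ge3$ and $b\ge1$, the rational number $\eta_0\in(0,1]$, and $\zeta\in[-1,1]$ are fixed independently of $d$.

### 3.2. Main result

**Theorem 1.** *Let Assumption 2 hold. For every sufficiently large $d$, there are an instance of (1) satisfying Assumption 1 and a starting point $\widetilde w_0$ with the following properties, for either loss.*

1. *There are $n\le\sqrt d$ samples. All entries of the $a_i$ and $\widetilde w_0$, as well as $\lambda_1$, are rationals with $O(d^{1/4})$ bits.*
2. *The minimizer has exactly one nonzero coordinate, and $|\nabla_jF(w_*)|<\lambda_1$ for all other coordinates $j$.*
3. *With probability $1-O(d^{-1/3})$, the following holds for all $1\le s\le\exp(d^{1/4}/\ln^7d)$. The mS2GD-BB iterates $\widetilde w_s$ and $\widetilde w_{s+1}$ have different supports, and*
$$P(\widetilde w_s)-P(w_*)=(1+o(1))\,[P(\widetilde w_1)-P(w_*)]\ \ge\ e^{-3m\eta_0}\,[P(\widetilde w_0)-P(w_*)].$$

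*The asymptotic terms refer to $d\to\infty$ and are uniform in $s$.*

**Proof.** See Section 4.1 for the construction and Appendix A for its analysis. □

The proof only needs the $t_s$ to be independent, at most $m$, and equal to $1$ with probability at most $1/3$. It therefore also covers $t_s\equiv m$, as in the Modified-SVRG-BB method of [6] with a fixed $m$.

### 3.3. Complexity analysis

Let $\epsilon<\frac12e^{-3m\eta_0}$. By Theorem 1, reaching
$$\mathbb E[P(\widetilde w_s)-P(w_*)]\le\epsilon[P(\widetilde w_0)-P(w_*)]$$
takes more than $\exp(d^{1/4}/\ln^7d)$ epochs on an input of $O(d^{7/4})$ bits.

For comparison, put $\alpha(b)=(n-b)/(b(n-1))$. Theorem 1 of [3] states that mS2GD with step $\eta\le1/L$ and $4\eta L\alpha(b)<1$ contracts the expected gap in each epoch by

$$\rho=\frac1{m\eta\mu(1-4\eta L\alpha(b))}+\frac{4\eta L\alpha(b)(m+1)}{m(1-4\eta L\alpha(b))}, \tag{4}$$

provided $\rho<1$. Take $b=8$, $m=40$ and $\eta_0=1/5$. Keeping this step gives $\rho<0.26$ on every instance satisfying Assumption 1. Updating it by (3) gives the lower bound above.

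The rate claimed in [6] is (4) with $\eta=b/(m\mu)$. Its proof replaces $\eta_s$ by the upper bound $b/(m\mu)$ in the nonpositive term $-2\eta_s[\mathbb EP(w_{t+1})-P(w_*)]$. That step requires a lower bound on $\eta_s$.

The sign term in $g'_s$ is responsible for the slowdown. If it is omitted, Assumption 1 gives $\eta_s\in[b/(2m),b/m]$ for $s\ge1$. For the parameters above, applying (4) conditionally in each epoch then gives a rate below $0.4$.

## 4. Hard instances

### 4.1. Data

We assume $\zeta<1$. Negating the data and the starting point reduces $\zeta=1$ to $\zeta=-1$.

The letters $c,C$ denote positive constants that depend only on $m,b,\eta_0,\zeta$. We first fix a power of two $p$, large in terms of these constants, and then let an integer $\nu$ tend to infinity. Set

$$H=2^{p^{12}},\quad \phi=p^{-13},\quad W=2^\nu,\quad k=\nu^2,\quad Q=k^3W^2,$$
$$N=2^{\lfloor W/k^2\rfloor},\quad \varepsilon=N^{-3},\quad \Theta=HW/p^{14},\quad \Theta_0=2mHW.$$

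The symbols $O,o,\Omega$ refer to $\nu\to\infty$ and may depend on $p$. The symbol $O^*$ also hides a fixed power of $W$. Note that $N$ grows faster than every such power.

The variable is $w=(x,y)$ with $x$ scalar. We call the coordinates of $y$ *timers*. Timer $j$ has a *gain* $u_j$ and a *weight* $\delta_j$, listed in Table 1. The nonzero gains come from the grid
$$\mathcal G=\{2^l(1+i/Q):\ l,i\in\mathbb Z,\ 0\le i<Q\},$$
whose consecutive elements have ratio between $1+1/(2Q)$ and $1+1/Q$.

**Table 1.** The timers. A block has one timer for each listed gain.

| Type | Number | Gains | Weight |
|---|---|---|---|
| Light block | $(k-1)W^2$ | $\pm g$, for $g\in\mathcal G\cap[H^{-2},H^2)$ | $\phi/(Qg)$ |
| Heavy block | $W^2$ | $\pm g$, for $g\in\mathcal G\cap[p^{-29}\Theta,p\Theta)$ | $\phi k/Q$ |
| Starter $(i,l)$, $1\le i\le m$, $1\le l\le Q$ | $mQ$ | $0$ | $pW/Q$ |
| Trigger | $1$ | $0$ | $1/\varepsilon$ |

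The timers of a block whose gains have the same sign form a *comb*, ordered by increasing $|u_j|$. Summing over one comb gives

$$\text{light: }\sum\delta_j|u_j|=\frac4p;\qquad \text{heavy: }\sum\delta_j=30\phi k\log_2p,\quad\sum\delta_j|u_j|=O(kW). \tag{5}$$

For a block $\beta$, let $q_\beta$ have entries $4b\delta_ju_j$ on $\beta$ and zero elsewhere. Let $e_x$ be the unit vector of $x$. Each block supplies four samples,

$$a_{\beta,\sigma,\sigma'}=\bar a+\sigma(e_x-\sigma'\varepsilon^2q_\beta),\qquad \sigma,\sigma'\in\{-1,1\},$$

where

$$\lambda_1=\varepsilon^5,\qquad \bar a_x=2\lambda_1+5\varepsilon^8,\qquad \bar a_j=2\lambda_1-2\varepsilon^{11}\delta_j.$$

Thus $n=4kW^2$, and every sample has norm $1+o(1)$. We set $\lambda_2=1$ and use the scaled variables

$$x=\varepsilon^8(2-D),\qquad y_j=\varepsilon^{12}\delta_j\theta_j,\qquad \eta_s=\varepsilon h_s.$$

The *value* of timer $j$ is $\theta_j$. Initially $D=1$, the timers in blocks are zero, and the trigger has value $\eta_0/(2\varepsilon)$. Starter $(i,l)$ has value $\Psi^i(\Theta_0l/Q)$, where $\Psi^i$ is the $i$-fold iterate of $\Psi(\theta)=(1+\eta_0)\theta+\eta_0/\varepsilon$.

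### 4.2. Behavior of mS2GD-BB

This subsection outlines the proof. The trigger reaches zero in the first epoch, which makes the next step size at most of order $\varepsilon$. From then on, a timer counts down by about $h_s$ per inner step and stops at zero. Sampling a block kicks its timers by amounts proportional to their gains. This is a perturbed form of Lindley's recursion for waiting times in a queue [15].

The step stays small only if the support changes in every epoch. An epoch with $t_s=1$ has no sampling noise, and runs of order $\log N$ such epochs do occur. The noise must therefore prepare support changes far in advance. It must not prepare too many, since the step would then become too small for the kicks to lift new timers.

The light blocks are sampled constantly and keep most step sizes in a fixed range. The heavy blocks are sampled rarely, and their timers expire much later. Together they keep $h_s\le H$ for $N$ epochs, during which $D$ changes by only $O(\varepsilon N)$. The starters cover the period before the heavy blocks take effect.

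## 5. Conclusion

With fixed parameters and a fixed subgradient convention as in Assumption 2, mS2GD-BB is not a polynomial-time method for well-conditioned elastic-net regression. This is a worst-case statement. It uses a chosen starting point, exponentially separated scales and very large constants, so it does not conflict with the experiments in [6]. It does not cover $m\le2$, epoch lengths that grow with $n$, or minimum-norm subgradients. We do not know whether the exponent $1/4$ is optimal.

## Appendix A

### A1. Technical results

A *draw* is one member of a mini-batch. We reveal draws one at a time and call a draw light or heavy according to its block. Throughout A1, we condition on an epoch $0$ in which no block is drawn twice.

Let $s^*$ be the first $s\ge1$ with $h_s>H$, or $N+1$ if that is smaller. The epochs $1\le s<s^*$ are *slow*. We measure *time* from the start of epoch $1$, and an inner step of epoch $s$ lasts $h_s$. The epoch lasts $\tau_s=t_sh_s\in[h_s,mh_s]$.

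A timer *flips* in epoch $s$ if it is zero at exactly one of $\widetilde w_s$ and $\widetilde w_{s+1}$. Put

$$S_s=\sum_{j\text{ flips}}\delta_j\,|\theta_j(\widetilde w_{s+1})-\theta_j(\widetilde w_s)|,\qquad \gamma=\frac{1-\eta_0/4}{1+\eta_0}.$$

**Lemma 1 (Reduction).**

(a) *After epoch $0$, at most $mb$ entire combs and the starters with $i>t_0$ are frozen, meaning that they stay positive throughout the slow epochs. Starter $(t_0,l)$ has value $\Theta_0l/Q+O(1/N)$, and all remaining timers are zero. Moreover, $c\le1/h_1=O(kW)$.*

(b) *There is $V\in[c,2]$ such that, at inner step $t$ of a slow epoch $s$, every unfrozen timer obeys*

$$\theta_j^+=\big(\theta_j-h_s+V\xi u_j\,t\,h_s^2+e_j\big)_+,\qquad |e_j|\le h_s/N. \tag{6}$$

*Here $\xi$ is the sum of $\sigma'$ over the draws of that step from the block of $j$, and $\xi=0$ for timers outside blocks. Also,*

$$c\,\frac{S_s}{\tau_s^2}\le\frac1{h_{s+1}}\le C\,\frac{S_s}{\tau_s^2}+C\varepsilon. \tag{7}$$

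(c) *Property 2 of Theorem 1 holds. The gap $P(\widetilde w_s)-P(w_*)$ equals $\frac58\varepsilon^{16}(1+o(1))$ for $s=0$, and $\frac58\varepsilon^{16}(\gamma^{2t_0}+o(1))$ for $1\le s\le s^*$.*

**Proof.** Consider the region $0<x\le3\varepsilon^8$, $y\ge0$, $\|y\|\le\varepsilon^9$. In it, $a_{\beta,\sigma,\sigma'}^Tw=\sigma x+O^*(\varepsilon^{11})$. If the current point and the snapshot $(\widetilde x,\widetilde y)$ lie in the region, (2) gives

$$\begin{aligned}G_x&=-\lambda_1-\tfrac52\varepsilon^8+\tfrac14x+O^*(\varepsilon^{11}),\\ G_j&=-\lambda_1+\varepsilon^{11}\delta_j-\varepsilon^2\xi\delta_ju_j(x-\widetilde x)+O^*(\varepsilon^{13}).\end{aligned} \tag{8}$$

With $\xi=0$, the same formulas hold for $\nabla F$. All these entries are negative, so no coordinate becomes negative. A step of size $\eta=\varepsilon h$ therefore reads

$$D^+=\frac{1-\eta/4}{1+\eta}D+O^*(\eta\varepsilon^3),\qquad \theta_j^+=\frac{\big(\theta_j-h+h\xi u_j(\widetilde D-D)/\varepsilon+O^*(\varepsilon^2h)\big)_+}{1+\eta}. \tag{9}$$

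The bounds below show inductively that $c\le D\le1$ and $\|y\|=O^*(\varepsilon^{10})$, so the iterates remain in the region. By (3),

$$\frac1{h_{s+1}}=\frac{m(1-\zeta)}b\,\frac{\varepsilon^{18}S_s}{\|\Delta_s\|^2}+\omega_s,\qquad 0\le\omega_s\le C\varepsilon. \tag{10}$$

*Epoch $0$.* Here $h=\eta_0/\varepsilon$, and $D=\gamma^t+o(1)$ after $t$ steps. The error in a timer is $O^*(\varepsilon)$ per step. The trigger becomes zero at once. Up to this error, each step applies $\Psi^{-1}$ to a starter and truncates at zero. Hence the starters with $i<t_0$ end at zero, those with $i=t_0$ end as claimed, and those with $i>t_0$ end above $c/\varepsilon$.

A draw at $t=0$ has no effect. A draw at $t\ge1$ raises every timer in one comb of its block to order $|u_j|\varepsilon^{-2}$ and leaves the other comb at zero. These orders persist to the end of the epoch. Thus $c\varepsilon^8\le\|\Delta_0\|\le C\varepsilon^8$. The trigger and (5) give $\eta_0/2\le\varepsilon^2S_0=O(kW)$, so (10) gives the bounds on $h_1$.

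*Slow epochs.* Here $\eta\le\varepsilon H$, so $D$ changes by $O(\varepsilon N)$ in total. Let $V$ be $5/4$ times the value of $D$ after epoch $0$. At inner step $t$,
$$\widetilde D-D=\varepsilon th_s\,(V+O(\varepsilon N)).$$
Over all slow epochs, the additive changes to a timer total $O^*(N)$, and the divisions by $1+\eta$ give a factor $1-O(\varepsilon N)$. Hence timers above $c/\varepsilon$ stay positive, which completes (a). The other timers stay $O^*(N)$. For them, (9) takes the form (6) with $|e_j|=O^*(\varepsilon N)h_s\le h_s/N$.

The $x$-component of $\Delta_s$ is $\varepsilon^9\tau_s(V+o(1))$. Its $y$-component is $O^*(\varepsilon^{11}\tau_s)$, including the frozen timers. So (10) implies (7).

*The objective.* By (8), the restriction of $P$ to $y=0$ is minimized at $x=2\varepsilon^8+O^*(\varepsilon^{11})$. At that point $|\nabla_jF|<\lambda_1$ for all timers, so it is $w_*$. In the region, (2) gives
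$$P(w)=\ell(0)-\tfrac52\varepsilon^8x+\tfrac58x^2+o(\varepsilon^{16}).$$
Thus $P(w)-P(w_*)=\frac58\varepsilon^{16}(D^2+o(1))$, which proves (c). □

Frozen timers never flip in slow epochs. From now on, "timer" and "comb" refer to unfrozen ones. A block is *busy* if it has a positive coordinate, frozen or not. We call the term $V\xi u_jth_s^2$ in (6) a *kick*.

The *front* of a nonzero comb $\Gamma$ is its first positive timer. The *age* $T_\Gamma$ is the time since the beginning of the step in which that timer last left zero. Let $A_\Gamma$ be the sum of $V|\xi|th^2$ over the steps in this period, where $t,h$ are the index and size of the step and $\xi$ refers to the block of $\Gamma$.

**Lemma 2 (Combs).** *At the start of a slow epoch, let $\Gamma$ be a nonzero comb with front $j$.*

(a) *We have $|u_j|A_\Gamma\ge T_\Gamma/2$. The step in which $j$ last left zero drew its block and lasted at least $c/|u_j|$.*

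(b) *The timer $i$ places after $j$ in $\Gamma$ has value at least $iT_\Gamma/(3Q)$.*

(c) *The number of busy blocks is $O(W^2/k^2)$.*

**Proof.** Let $K$ be the signed sum of the kicks to $j$ over the period. No truncation of $j$ occurred, so $0<\theta_j\le K-(1-1/N)T_\Gamma$. This proves the first part of (a). The second part holds because leaving zero requires a kick larger than $(1-1/N)h$.

For $i\ge1$, the gain of the timer $i$ places after $j$ is larger by a factor of at least $1+i/(2Q)$. Truncation can only increase a value, so this timer has value at least
$$\big(1+\tfrac i{2Q}\big)K-\big(1+\tfrac1N\big)T_\Gamma\ge\frac{iT_\Gamma}{3Q}.$$

For (c), all gains have absolute value at most $p\Theta=O(W)$. A comb with age in $[T,2T)$ has $A_\Gamma\ge T/(2p\Theta)$. The sum of $A_\Gamma$ over such combs is at most $CHT$, because the steps involved have size at most $H$ and total duration at most $2T$. So there are $O(W)$ such combs. All ages lie in $[c/(p\Theta),mHN]$, which is covered by $O(\log N)=O(W/k^2)$ dyadic intervals. At most $mb$ further blocks contain a frozen comb. □

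Let $\chi_s$ indicate that epoch $s$ contains a heavy draw. Let $E_s$ be the set of timers that start epoch $s$ in $(0,2\tau_s]$ and end it at zero. We write $\delta(E)$ for the total weight of a set $E$.

**Lemma 3 (Lower bound on the step).** *For every slow epoch $s$,*

$$\frac1{h_{s+1}}\le\frac Cp+O(kW)\chi_s+\frac C{h_s}\Big(o(1)+\sum_\Gamma\min\Big\{\delta(E_s\cap\Gamma),\ \frac{\phi kh_s}{T_\Gamma}\Big\}\Big), \tag{11}$$

*where $\Gamma$ runs over the heavy combs that are nonzero at the start of the epoch. Moreover, $h_s\ge1/(k^2W)$ for $1\le s\le s^*$.*

**Proof.** Suppose that all kicks to a timer in the epoch have absolute value at most $h_s/2$. By (6), it can flip only if it belongs to $E_s$. Any other timer lies in a drawn block and has $|u_j|h_s\ge c$, so it moves by at most $C|u_j|\tau_s^2$. By (5),

$$S_s\le\big(C/p+O(kW)\chi_s\big)\tau_s^2+2\tau_s\,\delta(E_s). \tag{12}$$

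Weights do not increase along a comb. For a comb with front $j$, Lemma 2(b) therefore gives

$$\delta(E_s\cap\Gamma)\le\delta_j+6Q\delta_j\tau_s/T_\Gamma. \tag{13}$$

The terms $\delta_j$ sum to $O(kW^2/Q)=o(1)$ over all combs.

For a light comb, Lemma 2(a) gives $Q\delta_j/T_\Gamma\le2\phi A_\Gamma/T_\Gamma^2$ and $T_\Gamma\ge T_{\min}:=cH^{-2}$. Index the past inner steps of slow epochs by $i$. Let $h^{(i)}$ be the size of step $i$, and $T^{(i)}$ the time since it began. Each step contributes to at most $2b$ of the sums $A_\Gamma$, so

$$\sum_{\Gamma\text{ light}}\frac{A_\Gamma}{T_\Gamma^2}\le C\sum_i\frac{(h^{(i)})^2}{\max\{T^{(i)},T_{\min}\}^2}.$$

Steps with $T^{(i)}<T_{\min}$ contribute at most $1$ to the last sum. Steps with $T^{(i)}\in[T,2T)$ have total duration at most $2T$, and each has size at most $\min\{2T,H\}$. They contribute at most $\min\{4,2H/T\}$. Summing over dyadic $T\ge T_{\min}$ gives $C\ln H$. Hence the second terms of (13) total at most $C\phi\tau_s\ln H\le C\tau_s/p$ over the light combs.

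The positive starters are spaced $\Theta_0/Q$ apart, up to an error $O(W/N)$. Their weight in $E_s$ is at most $(pW/Q)(2+2Q\tau_s/\Theta_0)\le o(1)+p\tau_s/H$. For a heavy comb, $Q\delta_j=\phi k$. Combining these estimates with (7), (12) and (13) proves (11).

By Lemma 2(a), each front left zero in a step lasting at least $c/(p\Theta)$, and at most $2b$ fronts did so in the same step. The $i$-th smallest age is therefore at least $ci/(p\Theta)$. Thus $\sum_\Gamma1/T_\Gamma=O(W\ln W)$, and (11) gives
$$1/h_{s+1}\le O(kW\ln W)+o(1)/h_s.$$
Since $\ln W=o(k)$, the last assertion follows by induction from Lemma 1(a). □

**Lemma 4 (Effect of one draw).** *Let $s'\le s$ be slow epochs. Suppose that a block is not busy at the start of $s'$ and is drawn exactly once in epochs $s',\dots,s$, at an inner step $t\ge1$ of $s'$. Put $A=Vth_{s'}^2$, and let $T$ be the time from the beginning of that step to the end of epoch $s$. Suppose that $T\le3\Theta$ and that $[T/(4A),2mT/A]$ lies in the gain range of the block in Table 1. Then the block contributes to $S_s$ at least*

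$$c\,\phi A\,\tau_s^2/T^2\quad\text{if it is light},\qquad c\,\phi k\,\tau_s^2/T\quad\text{if it is heavy}.$$

**Proof.** Consider the comb that receives positive kicks. At the end of this or any later step, at time $T'\le T$ after the beginning of the kicking step, its timers have values $(|u_j|A-T'+O(W/N))_+$. The error is $o(\tau_s)$ by Lemma 3.

If $s'<s$, take the timers with $|u_j|A\in[T-\frac34\tau_s,T-\frac14\tau_s]$. They start epoch $s$ above $\tau_s/5$ and end it at zero. If $s'=s$, take those with $|u_j|A\in[T+\frac14\tau_s,T+\frac34\tau_s]$. They start at zero and end above $\tau_s/5$.

We have $\tau_s\le T$ in the first case and $\tau_s\le mT$ in the second. So the chosen interval lies in $[T/4,2mT]$. There the numbers $|u_j|A$ have gaps at most $2mT/Q=O(1/(k^3W))=o(\tau_s)$. Hence at least $cQ\tau_s/T$ timers flip. Each has weight at least $\phi A/(2mTQ)$ in the light case, and weight $\phi k/Q$ in the heavy case. □

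A *window* is a set of $W$ consecutive epochs in $\{1,\dots,N\}$. A slow epoch is *regular* if $1\le h_s\le p^{14}$. A draw in a slow epoch is a *collision* if its block was busy at the start of the epoch, or was already drawn in that epoch or in the preceding $kW$ epochs. Put $r=9\log_2p$, so that $3^{-r}\le p^{-14.2}$.

**Lemma 5 (Sampling).** *With probability at least $1-4/N$, every window has the following properties.*

(a) *It contains at most $2mbW/k$ heavy draws.*

(b) *It contains at most $W/k^2$ collisions.*

(c) *It contains at most $0.4W$ epochs with $t_s=1$, and at most $2p^{-14.2}W$ intervals of $r$ consecutive such epochs.*

(d) *If it contains at least $W/2$ regular epochs, then at least $W/(6k)$ of them have a heavy draw at inner step $t=1$.*

**Proof.** A sum of indicators whose conditional means are all at most $q$ is stochastically dominated by a binomial variable with parameter $q$. The reverse holds when they are all at least $q$. We may therefore use the Chernoff bounds [16].

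A window has at most $mbW$ draws, and each is heavy with conditional probability at most $(1+o(1))/k$. Thus (a) fails with probability at most $e^{-\Omega(W/k)}$.

There are $kW^2$ blocks. By Lemma 2(c), a draw is a collision with conditional probability $O(k^{-3})$. Thus (b) fails with probability at most $(O(1/k))^{W/k^2}$.

The two counts in (c) have means at most $W/3$ and $p^{-14.2}W$. Changing one $t_s$ changes them by at most $r$. By the bounded differences inequality [16], (c) fails with probability at most $e^{-\Omega(W)}$.

Whether an epoch is regular is determined before its random choices are made. Given the past, it has a heavy draw at step $1$ with probability at least $2/(3k)$. Apply the Chernoff bound to the first $W/2$ regular epochs of the window, adding independent trials if there are fewer. This shows that (d) fails with probability at most $e^{-W/(24k)}$.

Each of the four bounds is at most $N^{-2}$ for large $\nu$, and there are at most $N$ windows. □

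**Lemma 6 (Windows).** *On the event of Lemma 5, every window $J$ of slow epochs contains at least $W/2$ regular epochs and lasts between $W/2$ and $\Theta$.*

**Proof.** We use induction on the first epoch of $J$.

*Step 1: the heavy terms in (11).* Call a heavy comb *recent* if its block is drawn in $J$ or in the preceding $W$ slow epochs. There are at most $CW/k$ such draws. A timer at zero needs a new draw of its block to become positive. So the number of $s\in J$ for which it belongs to $E_s$ is at most one more than the number of draws of its block in $J$. By (5),

$$\sum_{s\in J}\ \sum_{\Gamma\text{ recent}}\delta(E_s\cap\Gamma)\le C\phi W\ln p. \tag{14}$$

Fix $s\in J$. By induction, every window ending before $s$ lasts at least $W/2$. In particular, every nonzero heavy comb that is not recent has age at least $W/2$.

For $T\ge W/2$, the last $2T$ units of time before epoch $s$ are covered by at most $CT/W$ windows. They contain at most $CT/k$ heavy draws. One draw gives a kick of size at most $Cp\Theta H^2\le H^3W$. By Lemma 2(a), a comb with age in $[T,2T)$ needs at least $\max\{1,T/(2H^3W)\}$ of these draws. Hence the sum of $k/T_\Gamma$ over such heavy combs is at most $C\min\{1,H^3W/T\}$. Summing over dyadic $T\ge W/2$ gives

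$$\sum_{\Gamma\text{ not recent}}\frac{\phi k}{T_\Gamma}\le C\phi\ln H\le\frac Cp. \tag{15}$$

*Step 2: small steps are rare.* By (11), (14) and (15), there are numbers $M_s\ge0$ with $\sum_{s\in J}M_s\le C\phi W\ln p$ such that
$$\frac1{h_{s+1}}\le\frac12+\frac{M_s}{2h_s}\qquad\text{whenever } s\in J \text{ and }\chi_s=0.$$

Put $Z_s=\max\{0,\ln(1/h_s)\}$. Lemma 3 gives $Z_s=O(\ln W)$. If $\chi_s=0$ and $h_{s+1}<1$, then $1/h_{s+1}\le M_s/h_s$, so
$$Z_{s+1}\le Z_s+\ln M_s\le Z_s+M_s-1.$$
If $h_{s+1}\ge1$, then $Z_{s+1}=0$. Thus, for every $s\in J$,

$$\mathbf 1\{h_{s+1}<1\}+Z_{s+1}-Z_s\le M_s+\chi_s\,O(\ln W).$$

The right sides are nonnegative. Their sum is at most $C\phi W\ln p$, by Lemma 5(a) and $\ln W=o(k)$. This bounds the total increase of $Z$ and, by telescoping, the number of small steps. The total decrease exceeds the total increase by at most $O(\ln W)$. Therefore

$$\#\{s\in J:h_s<1\}+\sum_{s\in J}|Z_{s+1}-Z_s|\le C\phi W\ln p. \tag{16}$$

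*Step 3: regular epochs.* Suppose that $s\in J$ has $h_s\ge1$, $t_s\ge2$, no heavy draw and no collision. Apply Lemma 4 to a draw in its last step. Here $T=h_s$ and $c/H\le T/A\le C$, so the hypotheses hold. With (7), we obtain $h_{s+1}\le C/\phi\le p^{14}$.

By (16) and Lemma 5, the number of epochs in $J$ that are not regular is at most $0.4W+C\phi W\ln p+o(W)\le W/2$. In particular, $J$ lasts at least $W/2$.

*Step 4: large steps are rare.* Let $s-r,\dots,s\in J$. We claim that $h_s\le\sqrt H$ unless one of the following holds:

1. Each of the epochs $s-r,\dots,s-1$ has only one inner step.
2. One of these epochs contains a heavy draw or a collision.
3. We have $\sum_{i=s-r}^{s-1}|Z_{i+1}-Z_i|>p^2$.

Assume that none holds and that $h_s>1$. Choose $s'\in[s-r,s-1]$ with $t_{s'}\ge2$, and a draw in its last step. Since $Z_s=0$, we have $e^{-p^2}\le h_{s'}\le H$.

For $0\le i<s-s'$, let $v_ih_{s'}$ be the time from the beginning of that step to the end of epoch $s'+i$. Then $v_0=1$ and $v_ih_{s'}\le rmH$. The corresponding ratio $T/A$ lies in $[c/H,CrHe^{2p^2}]$, so Lemma 4 applies. With (7), it gives $h_{s'+i+1}\le p^{14}v_i^2$. Consequently,
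$$v_{i+1}\le v_i+mp^{14}e^{p^2}v_i^2\le e^{2p^2}v_i^2$$
whenever $v_{i+1}$ is defined. By induction, $e^{2p^2}v_i\le\exp(2^{i+1}p^2)$. Taking $i=s-s'-1\le r-1$, we get
$$h_s\le\exp(2^{r+1}p^2)=\exp(2p^{11})\le\sqrt H,$$
which proves the claim.

By Lemma 5 and (16), the three exceptions occur for at most $2p^{-14.2}W$, $o(W)$ and $Cp^{-15}W\ln^2p$ values of $s$, respectively. Including the first $r$ epochs of $J$, at most $3p^{-14.2}W$ epochs have $h_s>\sqrt H$. So $J$ lasts at most
$$mW\big(\sqrt H+3p^{-14.2}H\big)\le\Theta.\qquad\square$$

### A2. Proof of Theorem 1

Some block is drawn twice in epoch $0$ with probability $O(1/(kW^2))$. Assume that this does not happen and that the event of Lemma 5 holds. We show that every slow epoch $s$ satisfies

$$S_s\ge c\,p\,\tau_s^2/H. \tag{17}$$

Let $T_0$ be the total duration of epochs $1,\dots,s$.

*Case 1: $T_0\le\Theta_0$.* Consider the starters $(t_0,l)$ with
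$$\Theta_0l/Q\in[T_0-\tfrac34\tau_s,\ T_0-\tfrac14\tau_s].$$
Their accumulated errors are $O(W/N)$ and their spacing is $\Theta_0/Q$. Both are $o(\tau_s)$ by Lemma 3. So at least $cQ\tau_s/\Theta_0$ starters fall from above $\tau_s/5$ to zero in epoch $s$. Each has weight $pW/Q$, which gives (17).

*Case 2: $T_0>\Theta_0$.* Let $s_1$ be the largest index such that epochs $s_1+1,\dots,s$ last at least $\Theta$. These epochs last at most $\Theta+mH\le2\Theta$. Epochs $1,\dots,s_1$ therefore last more than $mHW$, so $s_1\ge W$.

Let $J$ be the window ending at $s_1$. By Lemma 6, every step in $J$ began between $\Theta$ and $3\Theta$ before the end of epoch $s$. By Lemmas 6 and 5(d), there are at least $W/(6k)$ heavy draws at step $1$ of regular epochs of $J$.

Every slow window lasts at least $W/2$, and $\Theta=O(W)$. Thus the epochs from the start of $J$ through $s$ are covered by $O(1)$ windows. They number fewer than $kW$ and contain $O(W/k^2)$ collisions.

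Discard each of the selected draws that is a collision, or whose block is drawn again by the end of epoch $s$. In the second case, the next draw of that block is a collision. So each collision causes at most two discards. At least $W/(7k)$ draws remain, and they belong to distinct blocks.

For each remaining draw, $c\le A\le2p^{28}$ and $\Theta\le T\le3\Theta$. Hence $[T/(4A),2mT/A]\subset[p^{-29}\Theta,p\Theta)$, and Lemma 4 gives
$$S_s\ge\frac W{7k}\cdot\frac{c\,\phi k\,\tau_s^2}{3\Theta}.$$
Since $\phi W/\Theta=p/H$, this proves (17).

*The stall.* The constants in (7) and (17) do not depend on $p$. Thus $h_{s+1}\le CH/p\le H$ after every slow epoch, and $h_1\le C\le H$ by Lemma 1(a). It follows that $s^*=N+1$.

By (17), the support changes in each of the epochs $1,\dots,N$. Lemma 1(c) gives the assertion about the gap for these epochs, because $\eta_0\le1$ implies
$$\gamma^{2t_0}\ge e^{-8m\eta_0/3}>e^{-3m\eta_0}.$$
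Property 2 is also part of Lemma 1(c).

*Size of the instance.* The construction has dimension between $k^4W^4$ and $O(k^4W^4)$. Given a large $d$, take the largest $\nu$ for which this dimension is at most $d$. Add coordinates with zero data and zero initial value, which stay zero throughout.

Then $d=O(k^4W^4)$ and $k=O(\ln^2d)$, so
$$\ln N=\Omega(d^{1/4}/k^3)\ge d^{1/4}/\ln^7d.$$
Also $n=4kW^2\le\sqrt d$, and every number in the construction has $O(\log N)=O(d^{1/4})$ bits. The total failure probability is $O(1/(kW^2))+4/N=O(d^{-1/3})$. □
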